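# An exponential lower bound for trust region algorithms with exact steps and bounded non-monotonicity on linear inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Trust region algorithms for systems of inequalities minimize half the sum of squared violations, $\Phi$, using a Gauss–Newton model defined by a 0-1 indicator matrix. We ask whether some choice of radii and acceptance rule makes such an algorithm polynomial on linear inequalities. The answer is negative if the subproblems are solved exactly, with ties broken by least norm, and the growth of $\Phi$ is bounded. For integers $n\ge7$ and $\kappa\ge1$, we construct a strictly feasible system of $2n+2$ inequalities in $n+1$ unknowns, with integer coefficients of $O(n^2+n\log\kappa)$ bits, and a starting point from which $\Phi$ is not halved in $2^{n-6}$ iterations. The radii are arbitrary. The norm may change at every iteration within a factor $\kappa$ of the Euclidean norm, and any acceptance rule is allowed that keeps $\Phi$ at most $\kappa$ times its initial value. From the same point, two damped Gauss–Newton steps solve the system.

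**Keywords** Linear inequalities; Trust region; Non-monotone technique; Levenberg–Marquardt method; Worst-case complexity

**AMS 2010 subject classifications** 65K05, 90C05, 90C30, 90C60

## 1. Introduction

We study the system of linear inequalities

$$C(x):=Ax-b\le0. \tag{1}$$

It is the simplest case of the systems of equalities and inequalities treated by the trust region methods of Dennis, El-Alem and Williamson [8], Macconi, Morini and Porcelli [17], and Gu and Wang [14]. Gu and Wang combine the indicator matrix model of [8] with a filter and with the averaging technique of Zhang and Hager [19], so that longer steps can be accepted. For (1), the Gauss–Newton model is exact as long as the set of violated inequalities does not change. It is therefore natural to ask whether good radii, together with non-monotone acceptance, can solve (1) in polynomially many iterations.

Several related results are known. Han's line search method for (1) terminates finitely [15, 5], and the relaxation method is not polynomial [11]. The slow examples for second order methods in [6] are nonconvex functions interpolated along the iterates, while the convex examples in [2] have at least as many variables as iterations. Paths of parametric convex quadratic programs can have exponentially many pieces [10], but this does not restrict an algorithm that may leave the path. Closest in spirit are the lower bounds for whole classes of algorithms. Allamigeon, Gaubert and Vandame [1] exclude strong polynomiality of self-concordant barrier methods. Disser and Mosis [9] and Bach, Disser, Huiberts and Mosis [3] obtain exponential bounds for all pivot rules of the active-set method, when a nonconcave function is maximized. We know of no earlier bound of this kind for all radius rules of a trust region method.

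In this paper, we prove such a bound on a convex problem of polynomial encoding length. It holds even if the radii are chosen with full knowledge of the problem. We assume that the steps are exact, with ties broken by least norm, and that the distortion of the norms and the growth of the squared violation are bounded by a factor $\kappa$ fixed before the system is constructed. This factor may be exponential in the dimension. Levenberg–Marquardt and cubic regularization steps are also covered. Dogleg steps, truncated conjugate gradient steps and filters with no ceiling on the objective are not.

The construction uses the inequalities $y_i\ge|2y_{i-1}-1|$. Such folding is classical; compare Klee and Minty [16], Ben-Tal and Nemirovski [4] and Telgarsky [18]. Equality in all of them defines a polygonal curve with $2^n$ pieces. A step that runs far past the end of a piece is rejected, much as in the Maratos effect. The polyhedron also has edges that bypass most of the curve, and our main task is to show that no sequence of radii produces the active set of such an edge.

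Section 2 describes the class of algorithms. Section 3 gives the system and analyzes one step. Section 4 proves the lower bound, and Section 5 compares it with line search.

*Notation.* $\|\cdot\|$ is the Euclidean norm. Superscripts on vectors count iterations, and subscripts denote components.

## 2. A general non-monotone trust region algorithm

Call the $i$th inequality *active* at $x$ if $C_i(x)\ge0$. Let $W(x)$ be the diagonal matrix whose $i$th diagonal entry is $1$ in this case and $0$ otherwise. The objective function and its model at $x^k$ are

$$\Phi(x)=\tfrac12\|W(x)C(x)\|^2,\qquad q_k(s)=\tfrac12\|W(x^k)C(x^k+s)\|^2. \tag{2}$$

The function $\Phi$ is convex and continuously differentiable. The Hessian of $q_k$ is $H_k=A^TW(x^k)A$.

**Algorithm 1**

*Given:* a starting point $x^0$ and a constant $\kappa\ge1$. Set $k=0$.

1. If $\Phi(x^k)=0$, stop.
2. Choose any radius $\Delta_k\in(0,\infty]$ and any norm $|\cdot|_k$ with $\|s\|\le|s|_k\le\kappa\|s\|$ for all $s$.
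3. Compute a minimizer $s$ of $q_k$ subject to $|s|_k\le\Delta_k$. If there are several, take one with least $|s|_k$.
4. Accept or reject $s$ by any rule that rejects it when $\Phi(x^k+s)>\kappa\Phi(x^0)$.
5. Set $x^{k+1}=x^k+s$ if $s$ is accepted and $x^{k+1}=x^k$ otherwise. Increase $k$ and go to Step 1.

Step 4 includes the monotone test, the tests based on a maximum [13] or an average [19] of earlier values, and filters with a ceiling on the objective as in [12], provided the ceiling is at most $\kappa\Phi(x^0)$.

In particular, consider the method of [14] on (1), with the Hessian $H_k$, exact least-norm steps and no minimum radius. There are no equalities, so its switching condition always holds. The value of $\Phi$ at an accepted point is then at most a convex combination of earlier values. Hence the method is an instance of Algorithm 1 with $\kappa=1$, for every choice of averaging weights.

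We use only the following properties of the iterates. Write $s^k=x^{k+1}-x^k$.

**Assumptions G.** For every $k$:

(G1) If $\nabla q_k(s^k)\ne0$, then

$$-\nabla q_k(s^k)^Ts^k\ge\kappa^{-1}\|\nabla q_k(s^k)\|\,\|s^k\|. \tag{3}$$

(G2) If $\nabla q_k(s^k)=0$, then $\|s^k\|\le\kappa\|s\|$ for every minimizer $s$ of $q_k$.

(G3) $\Phi(x^k)\le\kappa\Phi(x^0)$.

**Lemma 1.** *The iterates of Algorithm 1 satisfy Assumptions* G. *This remains true if any trial step is replaced by the solution of $(H_k+B_k)s=-\nabla\Phi(x^k)$, where $B_k$ is symmetric positive definite with condition number at most $\kappa$.*

*Proof.* (G3) follows from Step 4, and a zero step satisfies (G1) and (G2). Let $s$ be an accepted step and $g=\nabla q_k(s)$.

If $g\ne0$, then $\Delta_k<\infty$, and $w=-\Delta_kg/(\kappa\|g\|)$ lies in the trust region. First order optimality gives
$$-g^Ts\ge-g^Tw=\Delta_k\|g\|/\kappa\ge\|s\|\,\|g\|/\kappa.$$
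If $g=0$, then $s$ has least $|\cdot|_k$-norm among all minimizers of $q_k$, which gives (G2).

For the regularized step, $-g=B_ks$ and $s^TB_ks\ge\kappa^{-1}\|B_ks\|\,\|s\|$. Here $g=0$ only if $s=0$. $\square$

The choice $B_k=\lambda_kI$ gives the Levenberg–Marquardt method with arbitrary $\lambda_k>0$. It also gives exact cubic regularization steps.

## 3. The system and the structure of a step

Fix integers $n\ge7$ and $\kappa\ge1$, and set

$$\omega_i=64^{-i},\quad \epsilon=2^{-8n},\quad M=2\kappa/\epsilon,\quad K=M^2,\quad R=M^4,\quad \bar k=2^{n-6}.$$

These constants satisfy

$$3\bar k\epsilon\le\omega_n/32,\qquad 3\bar k\le K,\qquad 4\kappa(n+1)K/R\le\epsilon. \tag{4}$$

The unknown is $x=(x_0,\dots,x_n)$. We describe points by the coordinates $y_i=R^ix_i$ and write $\Phi(y)$ for the value at the corresponding $x$. Assumptions G always refer to the coordinates $x$.

For $1\le i\le n$ and $\sigma=\pm1$, define

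$$u_i(y)=2y_{i-1}-1,\qquad P_i^\sigma(y)=K(\sigma u_i(y)-y_i),\qquad P_i(y)=K(|u_i(y)|-y_i).$$

Thus $P_i=\max\{P_i^+,P_i^-\}$. The system is

$$P_i^\sigma(y)/M\le0,\qquad 1\le i\le n,\quad \sigma=\pm1, \tag{5a}$$

$$M(y_n-2)\le0, \tag{5b}$$

$$\ell(y):=2-3y_0+\sum_{i=1}^n\omega_iy_i\le0. \tag{5c}$$

In the coordinates $x$, its coefficients are integers of absolute value at most $2MR^n$. They therefore have $O(n^2+n\log\kappa)$ bits. The point $\bar y=(\frac34,\dots,\frac34)$ satisfies all the inequalities strictly.

The starting point is

$$y^0=\Big(\tfrac14-\tfrac1{2K},\ \tfrac12,\ -\tfrac4K,\ 1+\tfrac4K,\ \dots,\ 1+\tfrac4K\Big). \tag{6}$$

The active inequalities (5a) at $y^0$ have the values

$$P_1^-=1,\qquad P_2^+=P_2^-=P_3^-=P_4^+=\dots=P_n^+=4. \tag{7}$$

Since $1.25<\ell(y^0)<1.3$, we have $\Phi(y^0)=(1+16n)/(2K)+\ell(y^0)^2/2<1$. So (G3) implies $\Phi(y^k)\le\kappa$.

The pair of inequalities (5a) with index $i$ is called *level $i$*. It is *loose*, *single* or *double* at $y$ if zero, one or two of them are active. Level $i$ is loose exactly when $P_i(y)<0$, and double exactly when $y_i\le-|u_i(y)|$.

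**Lemma 2.** *If $\Phi(y)\le\kappa$, then $P_i(y)\le K\epsilon$ for all levels, $-\epsilon\le y_n\le2+\epsilon$, and all components of $y$ lie in $[-1,3]$. If also $|y_0-\frac14|\le\frac1{16}$, then $1\le\ell(y)\le\frac32$.*

*Proof.* Each left-hand side in (5) is at most $\sqrt{2\kappa}\le M\epsilon$. This gives the bounds on $P_i$ and $y_n$. If $y_i\le2+\epsilon$, then $|u_i|\le y_i+\epsilon\le3$, so $y_{i-1}\in[-1,2]$. Downward induction bounds all components. Under the last hypothesis, $2-3y_0\in[\frac{17}{16},\frac{23}{16}]$ and $\sum\omega_iy_i\in[-\frac1{63},\frac3{63}]$. $\square$

Call $y$ *regular* if

$$\Phi(y)\le\kappa,\qquad |y_0-\tfrac14|\le\tfrac1{16},\qquad P_i(y)\ge-2K\epsilon\quad(1\le i\le n).$$

Let $\tau(t)=|2t-1|$, and let $\tau^i$ be its $i$th iterate. A regular point satisfies $|y_i-\tau(y_{i-1})|\le2\epsilon$, and hence

$$|y_i-\tau^i(t)|\le2^i\big(|y_0-t|+2\epsilon\big)\qquad\text{for all } t. \tag{8}$$

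Taking $t=y_0$ gives $y_n<2$. So at a regular point (5b) is inactive, while (5c) is active by Lemma 2.

We also need an estimate in the opposite direction. Suppose that $|P_i^{\sigma_i}|\le2K\epsilon$ for $1\le i\le j$ at two points $y,y'$, with the same signs $\sigma_i$. Then $|y_{i-1}-y'_{i-1}|\le\frac12|y_i-y_i'|+2\epsilon$ for these $i$, so

$$|y_0-y_0'|\le2^{-j}|y_j-y_j'|+4\epsilon. \tag{9}$$

A *kink of level $j$*, where $1\le j\le n$, is a point $z=(t,\tau(t),\dots,\tau^n(t))$ with $t\in[0,1]$ and $z_{j-1}=\frac12$. The later components of $z$ are $0,1,1,\dots$, so no other component equals $\frac12$. All components are multiples of $2^{-n}$. Therefore $|u_i(z)|\ge2^{-n}$ for $i\ne j$. The *signs of the kink* are $\sigma_i=\operatorname{sign}u_i(z)$, $i\ne j$.

**Lemma 3.** *Let $y$ be regular.*

(a) *If level $j$ is double at $y$, there is a kink $z$ of level $j$ with $|y_0-z_0|\le5\epsilon$.*

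(b) *Let $z$ be a kink of level $j$ with signs $\sigma_i$ and $|y_0-z_0|\le6\epsilon$. Then at each level $i\ne j$, only the inequality with sign $\sigma_i$ can be active at $y$.*

*Proof.* At a double level, $2|u_i|\le|u_i|-y_i\le\epsilon$.

(a) For $i<j$, choose $\sigma_i$ with $\sigma_iu_i(y)=|u_i(y)|$. Put $z_{j-1}=\frac12$ and $z_{i-1}=(1+\sigma_iz_i)/2$ for $i=j-1,\dots,1$. This determines a kink with $P_i^{\sigma_i}(z)=0$ for $i<j$. Apply (9) with index $j-1$.

(b) By (8), $\sigma_iu_i(y)\ge2^{-n}-2^{n+3}\epsilon>\epsilon$. So level $i$ is not double, and $P_i^{\sigma_i}(y)>P_i^{-\sigma_i}(y)$. $\square$

For the rest of this section, let $y=y^k$ be a regular iterate of a sequence that starts at (6) and satisfies Assumptions G. Put $y'=y^{k+1}$ and $d=y'-y$.

Let $F_i^\sigma=P_i^\sigma(y')$ if the corresponding inequality is active at $y$, and $F_i^\sigma=0$ otherwise. Define

$$T_i=F_i^++F_i^-,\qquad N_i=F_i^+-F_i^-,\qquad N_{n+1}=0,\qquad \nu=\ell(y').$$

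The model value is $q_k(s^k)=\frac1{2K}\sum_{i,\sigma}(F_i^\sigma)^2+\frac12\nu^2$. The negative gradient of the model at $y'$, with respect to the coordinates $y$, has components

$$G_0=3\nu-2N_1,\qquad G_i=T_i-2N_{i+1}-\nu\omega_i\quad(1\le i\le n). \tag{10}$$

Convexity and (G1) give $q_k(s^k)\le q_k(0)\le\kappa$. Consequently

$$|F_i^\sigma|\le K\epsilon,\qquad|\nu|\le M\epsilon,\qquad|G_i|\le9K\epsilon\le K. \tag{11}$$

Lemma 2 gives $|d_i|\le4$.

The next lemma says that a step has a distinguished index $p$. The variables before $p$ hardly move, and the model is almost stationary in the variables after $p$.

**Lemma 4.** *There is $p\in\{0,\dots,n\}$ such that*

$$K|d_i|\le\epsilon\quad(i<p),\qquad G_pd_p\ge0,\qquad|G_i|\le\epsilon\quad(i>p). \tag{12}$$

*Moreover, if no level is loose at $y$, or if no level is double at $y$, then $|d_0|\le3\cdot2^{-n}$.*

*Proof.* If $d=0$, take $p=n$, and both claims hold. Assume $d\ne0$. If $G=0$, take $p=0$.

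Otherwise let $p$ maximize $G_pd_p$. The components of $s^k$ and $-\nabla q_k(s^k)$ are $R^{-i}d_i$ and $R^iG_i$. So (3) gives $G_pd_p>0$ and
$$R^{m-i}|G_m|\,|d_i|\le\kappa(n+1)G_pd_p\qquad\text{for all } i,m.$$
Taking first $m=p$ and then $i=p$, we obtain

$$|d_i|\le\frac{\kappa(n+1)}R|d_p|\quad(i<p),\qquad|G_m|\le\frac{\kappa(n+1)}R|G_p|\quad(m>p). \tag{13}$$

Now (12) follows from (4), (11) and $|d_p|\le4$.

Suppose that no level is loose, and choose an active inequality at each level. By Lemma 2 and (11), these satisfy $|P_i^{\sigma_i}|\le K\epsilon$ at both $y$ and $y'$. Then (9) gives
$$|d_0|\le2^{-n}(2+2\epsilon)+4\epsilon\le3\cdot2^{-n}.$$

It remains to treat the case where some level $i$ is loose and none is double. Let $\sigma_m$ be the sign of the active inequality at level $m$, or $+1$ if there is none. Define $v$ by $v_0=1$ and $v_m=2\sigma_mv_{m-1}$ for $m\ge1$, $m\ne i$, leaving $v_i$ free. The linear part of every active inequality (5a) vanishes on $v$.

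Since $\sum_{m\ge1}2^m\omega_m\le\frac1{31}$, the linear part of $\ell$ takes the value $\gamma_0+\gamma_1v_i$ on $v$, with $|\gamma_0|\le3+\frac1{31}$ and $\gamma_1\ge\frac{30}{31}\omega_i$. Choose $v_i=-\gamma_0/\gamma_1$. Then $|v_m|\le4/\omega_m$ for all $m\ge1$, so $\sum_{m\ge1}|v_m|\le M$. The model is constant along $v$, and thus $G^Tv=0$.

If $G\ne0$ and $p=0$, then $G_0\ne0$, and (13) gives the contradiction
$$|G_0|=\Big|\sum_{m\ge1}G_mv_m\Big|\le\frac{\kappa(n+1)M}{R}|G_0|<|G_0|.$$
So if $G\ne0$, then $p\ge1$ and $|d_0|\le\epsilon$.

If $G=0$, the step $d-d_0v$ also minimizes the model, and its component with index $0$ vanishes. By (G2),
$$|d_0|\le\|s^k\|\le\frac\kappa R\sum_{m\ge1}|d_m-d_0v_m|\le\frac{\kappa(4n+4M)}R\le\epsilon.\qquad\square$$

**Lemma 5.** *Suppose that $1\le\nu\le\frac32$, that $i\ge\max\{p,1\}$, and that no level with index greater than $i$ is double at $y$.*

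(a) *If $i>p$, then $\omega_i/2\le T_i\le2\omega_i$. In particular, level $i$ is not loose at $y$, and $P_i(y')\ge\omega_i/4$.*

(b) *If $i=p$ and $d_p>0$, then $T_p\ge3\omega_p/4$ and $P_p(y')\ge3\omega_p/8$.*

(c) *If $i=p$ and $d_p<0$, then $T_p\le2\omega_p$.*

*Proof.* We use downward induction on $i$. If $i<n$, level $i+1$ is not double, so $|N_{i+1}|=|T_{i+1}|\le2\omega_{i+1}=\omega_i/32$. The bound $|N_{i+1}|\le\omega_i/32$ is trivial for $i=n$. By (10),
$$\tfrac{15}{16}\omega_i\le T_i-G_i\le\tfrac{25}{16}\omega_i.$$
The bounds on $T_i$ follow from (12). Finally, $T_i>0$ implies that level $i$ is not loose and that $P_i(y')\ge T_i/2$. $\square$

## 4. The lower bound

By Lemma 4, a long step from a regular point requires a loose level and a double level at the same time. We show that this does not occur in the first $\bar k$ iterations. A step taken with a double level can make lower levels loose. But such a step also moves the iterate to one side of the kink, and it stays on that side until all those levels are active again.

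Throughout this section the sequence starts at (6) and satisfies Assumptions G, and $k\le\bar k$. Call level $i$ *firm* at iteration $k$ if
$$P_i(y^k)\ge\omega_i/4-3k\epsilon,$$
and *weak* otherwise. By (4), a firm level is not loose.

Let $z$ be a kink of level $j$ with signs $\sigma_i$. An *orientation* of $z$ is a sequence $e_0,\dots,e_{j-1}\in\{\pm1\}$ with $e_i=\sigma_ie_{i-1}$. There are two orientations, and each is the negative of the other. Given one, put
$$\alpha_i(y)=Ke_i(y_i-z_i),\qquad0\le i<j.$$
Direct substitution gives, for every $y$,

$$\alpha_i(y)=2\alpha_{i-1}(y)-e_iP_i^{\sigma_i}(y)\quad(1\le i<j),\qquad Ku_j(y)=2e_{j-1}\alpha_{j-1}(y). \tag{14}$$

We prove the following two statements by induction.

$(\mathrm A_k)$ We have $|y_0^k-\frac14|\le\epsilon+3k2^{-n}$, and $P_i(y^k)\ge-K\epsilon-3k\epsilon$ for all levels.

$(\mathrm B_k)$ If there are weak levels at iteration $k$, and $h$ is the least of them, then there is an oriented kink $z$ of some level $j$ such that

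$$|y_0^k-z_0|\le5\epsilon+k\epsilon/K, \tag{15a}$$

$$i<j\ \text{ and }\ e_i=-1\quad\text{for every weak level } i, \tag{15b}$$

$$\alpha_i(y^k)\ge\omega_i/16-k\epsilon\quad(h\le i<j), \tag{15c}$$

$$Ky_j^k\ge-2\omega_j-k\epsilon. \tag{15d}$$

By (4) and the choice of $\bar k$, statement $(\mathrm A_k)$ implies that $y^k$ is regular, and (15c) implies $\alpha_i(y^k)\ge\omega_i/32$.

**Lemma 6.** *Suppose that $(\mathrm A_k)$ and $(\mathrm B_k)$ hold. If some level is weak at iteration $k$, then no level is double at $y^k$.*

*Proof.* For levels other than $j$, use (15a) and Lemma 3(b). For level $j$, (14), (15c) and (15d) give
$$K|u_j(y^k)|\ge\omega_{j-1}/16=4\omega_j>-Ky_j^k.\qquad\square$$

**Lemma 7.** *If $k<\bar k$ and $(\mathrm A_k)$, $(\mathrm B_k)$ hold, then $(\mathrm A_{k+1})$, $(\mathrm B_{k+1})$ hold.*

*Proof.* We use the notation of Section 3, and write $\alpha_i=\alpha_i(y)$ and $\alpha_i'=\alpha_i(y')$.

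By Lemma 6, either no level is loose at $y$ or none is double. Lemma 4 gives the first part of $(\mathrm A_{k+1})$. Lemma 2, applied to $y'$, then gives $1\le\nu\le\frac32$, so Lemma 5 is available.

From (12) we have $|P_i(y')-P_i(y)+Kd_i|\le2\epsilon$ for $1\le i\le p$. In particular,

$$P_i(y')\ge P_i(y)-3\epsilon\qquad\text{if } i<p,\text{ or if } i=p \text{ and } d_p\le0. \tag{16}$$

A firm level that satisfies (16) remains firm. There are two cases.

**Case 1. No level with index greater than $p$ is double at $y$.**

By Lemma 5(a), every level $i>p$ is firm at iteration $k+1$ and is not loose at $y$. If $p\ge1$ and $d_p>0$, Lemma 5(b) gives
$$P_p(y')\ge3\omega_p/8,\qquad P_p(y)\ge3\omega_p/8-2\epsilon\ge\omega_p/4.$$
Thus

$$d_p>0\ \text{ implies that level } p \text{ is firm at iterations } k \text{ and } k+1. \tag{17}$$

All remaining levels satisfy (16). This proves the second part of $(\mathrm A_{k+1})$. It also shows that every level that is weak at iteration $k+1$ was weak at iteration $k$ and has index at most $p$.

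If there is no such level, $(\mathrm B_{k+1})$ holds. Otherwise take $h$, $j$ and the oriented kink from $(\mathrm B_k)$, and note that $1\le h\le p$. We verify (15) at iteration $k+1$ for the same kink. Condition (15a) follows from $K|d_0|\le\epsilon$, and (15b) is inherited.

We prove (15c) for all $h\le i<j$ by upward induction. This suffices because the least weak level cannot decrease. If $i<p$, then $\alpha_i'\ge\alpha_i-\epsilon$. If $i=p$ and $e_pd_p\ge0$, then $\alpha_p'\ge\alpha_p$. By (17) and (15b), this covers $i=p$ whenever level $p$ is weak at iteration $k$. In particular, the case $i=h$ is settled.

In the remaining cases, $i>h$ and level $i$ is not loose at $y$. By Lemma 3(b) it is single, with $T_i=P_i^{\sigma_i}(y')$. We claim that $e_iT_i\le2\omega_i$.

- If $i>p$, this follows from Lemma 5(a).
- If $i=p$, $e_p=1$ and $d_p<0$, it follows from Lemma 5(c).
- If $i=p$, $e_p=-1$ and $d_p>0$, it follows from Lemma 5(b).

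Therefore (14) and the induction hypothesis give
$$\alpha_i'=2\alpha_{i-1}'-e_iT_i\ge\omega_{i-1}/16-2\omega_i=2\omega_i.$$
This proves (15c).

Finally, level $j$ is firm at iteration $k$ by (15b), and is not double by Lemma 6. By (14), its active inequality has sign $e_{j-1}$. Hence
$$T_j=2\alpha_{j-1}'-Ky_j'\ge-Ky_j'.$$
If $j>p$, or if $j=p$ and $d_p<0$, Lemma 5 gives $Ky_j'\ge-2\omega_j$. Otherwise $Ky_j'\ge Ky_j-\epsilon$ by (12). So (15d) holds.

**Case 2. Some level $j>p$ is double at $y$.**

By Lemma 6, all levels are firm at iteration $k$. None is loose, so (11) gives $P_i(y')\ge-K\epsilon$. This completes $(\mathrm A_{k+1})$.

Take the kink $z$ of Lemma 3(a), with signs $\sigma_i$. By Lemma 3(b), every level $i\ne j$ is single, and

$$T_i=P_i^{\sigma_i}(y')=\sigma_iN_i\quad(i\ne j),\qquad T_j=-2Ky_j',\qquad N_j=2Ku_j(y'). \tag{18}$$

Lemma 5(a) shows that the levels $i\ge j$ are firm at iteration $k+1$, and that $Ky_j'\ge-\omega_j$. This gives (15d). By (11) and (18), $|y_{j-1}'-\frac12|\le\epsilon/2$. Applying (9) to $y'$ and $z$ with index $j-1$ gives (15a).

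If no level is weak at iteration $k+1$, we are done. Let $i$ be a weak level. By (16), we have $p\le i<j$, and $d_p>0$ if $i=p$. So $G_i\ge-\epsilon$ by (12). Also $T_i\le P_i(y')<\omega_i/4$. From (10),

$$2N_{i+1}=T_i-G_i-\nu\omega_i\le-\omega_i/2\qquad\text{for every weak level } i. \tag{19}$$

Let $h$ be the least weak level, and choose the orientation with $e_h=-1$. Put $\beta_i=e_iN_{i+1}$. By (19), $\beta_h\ge\omega_h/4$. For $h<i<j$, (18) gives $e_iT_i=\beta_{i-1}$, and (10) and (12) give
$$2\beta_i=\beta_{i-1}-e_i(G_i+\nu\omega_i)\ge\beta_{i-1}-2\omega_i.$$
Since $\omega_{i-1}=64\omega_i$, induction yields

$$\beta_i\ge\omega_i/4\qquad(h\le i<j). \tag{20}$$

Comparing (19) with (20), we see that $e_i=-1$ for every weak level. This is (15b).

By (14) and (18),
$$\alpha_{j-1}'=\beta_{j-1}/4,\qquad 2\alpha_{i-1}'=\alpha_i'+\beta_{i-1}\quad(h<i<j).$$
Downward induction and (20) give $\alpha_i'\ge\omega_i/16$ for $h\le i<j$. This is (15c). $\square$

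**Theorem 1.** *Let $n\ge7$ and $\kappa\ge1$ be integers. For the strictly feasible system* (5), *every sequence that starts at* (6) *and satisfies Assumptions* G *obeys*

$$\Phi(x^k)\ge\tfrac12>\tfrac12\Phi(x^0)\quad\text{and}\quad\|\nabla\Phi(x^k)\|\ge\tfrac12\qquad\text{for all } k\le2^{n-6}.$$

*In particular, this holds for every run of Algorithm 1 from that point with the constant $\kappa$.*

*Proof.* By (6) and (7), $(\mathrm A_0)$ holds and all levels are firm at iteration $0$. By Lemma 7, $y^k$ is regular for all $k\le\bar k$. Lemma 2 gives $\ell(y^k)\ge1$, so $\Phi(x^k)\ge\frac12$.

Let $\bar x$ correspond to the feasible point $\bar y$. Then $\|x^k-\bar x\|\le\frac9{16}+4n/R<1$. By convexity, $\Phi(x^k)\le\|\nabla\Phi(x^k)\|\,\|x^k-\bar x\|$, which proves the gradient bound. The last statement follows from Lemma 1. $\square$

Taking $\kappa=2^n$ gives one family of systems, with coefficients of $O(n^2)$ bits, on which every algorithm of Section 2 with a constant at most $2^n$ takes exponentially many iterations. This includes trust regions in all $\ell_p$ norms, after multiplying the norm by a constant.

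## 5. Comparison with line search

The polyhedron defined by (5a) and (5b) has an edge that leads directly from a neighborhood of the starting point to a solution of (5). A damped Gauss–Newton step can select it.

**Theorem 2.** *For the system* (5) *and the starting point* (6), *the Gauss–Newton method with step sizes $\frac12$ and $1$ reaches a solution in two iterations. Both steps satisfy the Armijo condition*
$$\Phi(x^{k+1})\le\Phi(x^k)+\tfrac12\nabla\Phi(x^k)^Ts^k.$$

*Proof.* The $n+1$ inequalities in (7) have linearly independent gradients, and all hold with equality at the kink $z=(\frac14,\frac12,0,1,\dots,1)$. So the model at $y^0$ has a unique minimizer $\hat y$.

The model value at $\hat y$ is less than $1$. Hence $|P_i^\sigma(\hat y)|\le K\epsilon$ for the inequalities in (7). Solving them, beginning with level 2, gives $|\hat y_i-z_i|\le2^i\epsilon$. In particular, $\nu=\ell(\hat y)\in[1,\frac32]$.

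Use the notation of (10) with $y=y^0$ and $y'=\hat y$, so that $G=0$. The equations with indices $0$ and $1$ give
$$F_1^-=-\tfrac32\nu\le-\tfrac32,\qquad|N_2|=\tfrac12\big(\tfrac32+\omega_1\big)\nu\le2.$$
The induction in the proof of Lemma 5 gives $T_i>0$ for $i\ge2$. Thus $F_2^\pm=(T_2\pm N_2)/2\ge-1$.

Let $y^1=(y^0+\hat y)/2$. By (7), $P_1^-(y^1)\le-\frac14$, while the other inequalities in (7), and (5c), remain active. The inequalities that were inactive at $y^0$ remain inactive, since every component of $y^1-z$ has absolute value at most $2^n\epsilon$. Therefore
$$\Phi(x^1)\le q_0(s^0)=\Phi(x^0)+\tfrac34\nabla\Phi(x^0)^Ts^0.$$

At $y^1$, level 1 is loose and level 2 is double. The $n+1$ active inequalities hold with equality at exactly one point,
$$y_i^2=z_i\quad(i\ge1),\qquad y_0^2=\tfrac13\Big(2+\sum_{i=1}^n\omega_iz_i\Big)\in\big[\tfrac23,\tfrac34\big].$$
This point is the full Gauss–Newton iterate. It satisfies $|2y_0^2-1|\le\frac12=y_1^2$, and hence solves (5). Since $q_1(s^1)=0$, the Armijo condition holds with equality for the second step. $\square$

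Both steps in Theorem 2 are exact trust region steps in the ellipsoidal norms $|s|_k=\|W(x^k)As\|$. So the restriction on the norms in Step 2 cannot be removed from Theorem 1. Together, the two theorems show that the best choice of Euclidean radii, under the ceiling (G3), can be exponentially slower than the best choice of step sizes for the same model. We have not determined whether an exponential bound holds, on some other system, without (G3).
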